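# On the Best Possible Conditioning of Cost Functions under the Bures-Wasserstein Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how well conditioned a cost function on symmetric positive definite (SPD) matrices can be when only its minimizer $X^*$ is prescribed. Conditioning is measured by the ratio $L/\mu$ of geodesic smoothness to geodesic strong convexity, over the matrices whose eigenvalues lie in the spectral range of $X^*$. Let $\kappa$ be the condition number of $X^*$. The best ratio is $1$ under the Euclidean geometry and of order $\log\kappa$ under the Affine-Invariant (AI) geometry. We prove that under the Bures-Wasserstein (BW) geometry it is always at least of order $\sqrt\kappa$. Its worst value over $n\times n$ minimizers is $\kappa^{1-\Theta(1/n)}$, up to factors polynomial in $n$, and is of order $\kappa$ once $n\ge\log^2\kappa$. Up to factors polynomial in $n$ and $\log\kappa$, the log-det cost is optimal exactly when $X^*$ has no large spectral gap. For a spiked minimizer with $k\le n-2$ equal spikes, the best ratio is $\min\{\kappa,k\kappa^{2/3}\}$ up to absolute constants.

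## 1 Introduction

Riemannian optimization is a standard approach to learning SPD matrices, and its efficiency depends on the metric. For a cost that is geodesic $\mu$-strongly convex and $L$-smooth on a region containing the iterates, the usual first-order guarantees are governed by $L/\mu$ [ZS16].

Han, Mishra, Jawanpuria and Gao [HMJG21] compare the AI and BW metrics through the condition number of the Riemannian Hessian at the minimizer $X^*$. For least squares, this number is $\kappa^2$ under AI and $\kappa$ under BW. For the log-det cost
$$f_{\rm ld}(X)=\operatorname{tr}\big((X^*)^{-1}X\big)-\log\det X,$$
it is $1$ under AI and again $\kappa$ under BW. Later works extend the comparison to families of metrics [ZYS26, LMJM26]. All of these fix the cost and examine one point. At one point the geometry imposes no restriction, because half the squared distance to $X^*$ has identity Hessian at $X^*$.

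That two very different costs both give $\kappa$ under BW suggests a question: *is there any cost with minimizer $X^*$ that is well conditioned under BW, on a region large enough to contain the natural initializations?* We use the region $\lambda_{\min}(X^*)I\preceq X\preceq\lambda_{\max}(X^*)I$. Spectral bounds of this kind are customary in global BW analyses [ACGS21].

Two natural candidates are known to fail. The squared BW distance is not geodesic convex [CMRS20]. The Kullback-Leibler divergence between Gaussians, which is $f_{\rm ld}/2$ up to an additive constant, is convex but not globally smooth [LCB+22, DBCS23].

The closest results about *all* costs concern negative curvature. There, $L/\mu$ must grow linearly with the radius of the domain ([HM21]; [CB22, Proposition 28]). In the Wasserstein space of all measures on $\mathbb R^d$, $d\ge2$, continuous geodesic convex functionals are convex along arbitrary couplings ([CSS23]; see also [Par23]). That result is qualitative, and it does not apply to functions defined only on Gaussians. We know of no earlier lower bound valid for all costs on the non-negatively curved BW manifold. Our contributions are the following.

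- We show that every cost has $L/\mu\ge c\sqrt\kappa$ under BW. If the spectrum of $X^*$ has bounded gaps, every cost has $L/\mu\ge c\kappa/\log^2\kappa$, which nearly matches log-det.
- Conversely, we use any large spectral gap to construct a cost that is better conditioned than log-det.
- We deduce that the worst case in dimension $n$ lies between $cn^{-2}\kappa^{1-1/n}$ and $Cn\kappa^{1-1/(2n)}$. We obtain the exact order in high dimension and for spiked minimizers.
- We show that no cost with a minimizer is both smooth and strongly convex on the whole BW manifold.

## 2 Preliminaries

Throughout, $n\ge2$, and $c,C$ denote positive absolute constants that may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$. The eigenvalues of $X^*\in\mathbb S^n_{++}$ are $\lambda_1\ge\dots\ge\lambda_n$, and $\kappa=\lambda_1/\lambda_n$. We assume $\kappa\ge9$.

**BW geometry.** The following facts can be found in [MMP18, BJL19]. Write a tangent vector at $X$ as $U=SX+XS$ with $S$ symmetric. The geodesic with velocity $U$ is $(I+tS)X(I+tS)$. With $\nabla f$ the Euclidean gradient,
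$$\|U\|^2=\operatorname{tr}(SXS),\qquad \|\operatorname{grad}f\|^2=4\operatorname{tr}(\nabla f\,X\,\nabla f),\tag{1}$$
$$\operatorname{Hess}f[U,U]=\mathrm D^2f[U,U]+2\operatorname{tr}(\nabla f\,SXS).\tag{2}$$
In particular, the Hessians of $\operatorname{tr}(AX)$ and $-\log\det X$ are $2\operatorname{tr}(ASXS)$ and $2\|S\|_{\rm F}^2$. For fixed $Z$, the map $Y\mapsto\operatorname{diag}(Y,Z)$ preserves geodesics and their speeds. Hessian bounds therefore pass to diagonal blocks.

**Optimal conditioning.** Let $\Omega=\{X:\lambda_nI\preceq X\preceq\lambda_1I\}$.

**Definition 1.** For a given metric, $K(X^*)$ is the infimum of $L/\mu$ over all $0<\mu\le L$ and all $f$, twice continuously differentiable near $\Omega$, such that $\operatorname{grad}f(X^*)=0$ and
$$\mu\|U\|^2\le\operatorname{Hess}f(X)[U,U]\le L\|U\|^2\quad\text{for all }X\in\Omega\text{ and all }U.$$
We write $K_{\rm ai}$ and $K_{\rm bw}$ for the two metrics. We let $K_n(\kappa)$ be the supremum of $K_{\rm bw}(X^*)$ over $X^*\in\mathbb S^n_{++}$ with condition number $\kappa$.

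**Definition 2.** The *gap* of $X^*$ is
$$\rho=\max_{i<n}\ \min\Big\{\frac{\lambda_i}{\lambda_{i+1}},\ \sqrt{\frac{\lambda_i}{\lambda_n}}\Big\}\in[1,\sqrt\kappa].$$

These quantities are invariant under scaling and orthogonal congruence. We therefore take $X^*=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with $\lambda_n=1$ and $\lambda_1=\kappa$. On $\Omega$ we have $\|S\|_{\rm F}^2\le\|U\|^2\le\kappa\|S\|_{\rm F}^2$. Hence the BW Hessian of $f_{\rm ld}$ lies between $4/\kappa$ and $4$, and
$$K_{\rm bw}(X^*)\le\kappa.\tag{3}$$

## 3 Comparing BW with AI over all cost functions

We first record the answer for the AI metric and describe the obstruction specific to BW. We then give a lower bound and a construction, and combine them. Proofs are in the supplementary material.

**The AI geometry.** Under the Euclidean metric, $\|X-X^*\|_{\rm F}^2$ gives $K=1$. The AI case is an instance of the known effect of negative curvature [HM21, CB22], and we include it only for comparison.

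**Proposition 1.** *For every $X^*$, $\ \frac12\log\kappa\le K_{\rm ai}(X^*)\le1+\log\kappa$.*

**A key observation.** In a flat space, adding a linear function changes the gradient and leaves the Hessian unchanged. Under BW, curvature prevents this.

**Lemma 1.** *If the BW Hessian of $\psi$ has operator norm at most $1$ on $\{Y\in\mathbb S^2_{++}:I\preceq Y\preceq2I\}$, then $\|\operatorname{grad}\psi(I)\|\le C$.*

To use this, we normalize the cost.

**Assumption 1.** The function $f$ satisfies Definition 1 for the BW metric with $L=1$, and $f(X^*)=0$.

For $y\in[0,\sqrt{\kappa-1}]^{n-1}$, put
$$F(y)=f\big(\operatorname{diag}(1+y_1^2,\dots,1+y_{n-1}^2,1)\big),$$
so that $X^*$ corresponds to $y^*_i=\sqrt{\lambda_i-1}$. Given $y$ and distinct $i,j<n$, let $\Phi(v)$ be the value of $f$ when the $(i,j)$ block of this matrix is replaced by $I+vv^\top$. The function $\Phi$ is defined on the disc $\{v\in\mathbb R^2:|v|^2\le\kappa-1\}$.

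**Lemma 2.** *Under Assumption 1, $\ \mathrm D^2\Phi(v)[w,w]\ge-C|w|^2/(1+|v|^2)$.*

**Remark 1.** The function $\Phi$ is even, and an even convex function is minimized at the origin. Lemma 2 therefore suggests that lowering a large eigenvalue to $1$ cannot increase $f$ by much. Strong convexity, on the other hand, forces an increase of order $\mu\kappa$ when the largest eigenvalue of $X^*$ is lowered to $1$.

### 3.1 Lower bound for arbitrary costs

To *reset* a coordinate of $y$ is to replace it by $0$. We write $y^i$ and $y^{ij}$ for the results of resetting one and two coordinates.

**Lemma 3.** *Under Assumption 1, $F(y^i)\le F(y)+Cy_i$. Moreover, if $i\ne j$, $y_i\ge y_j>0$ and $0<\tau\le\frac12$, then*
$$F(y^{ij})\le(1-\tau)F(y^j)+\tau F(y^i)+C\Big(\frac{y_i}{\tau y_j}+\log\kappa\Big).$$

The second inequality involves only the ratio of the two coordinates, and it gives $F(y^i)$ the small weight $\tau$. It can therefore be iterated down the spectrum.

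**Lemma 4.** *Under Assumption 1, let $a_1\ge\dots\ge a_m>0$ be coordinates of $y^*$ in distinct positions, and let $y$ be obtained from $y^*$ by resetting all of them. For $0<\tau\le\frac12$,*
$$F(y)\le Cm(\Gamma+\log\kappa),\qquad \Gamma=\max_{i\le m}\Big(\tau^{m-i}a_i+\sum_{j=i+1}^m\tau^{j-i-2}\frac{a_i}{a_j}\Big).$$

**Theorem 1 (Lower bound).** *Let $k$ be the multiplicity of $\lambda_1$, and let $\max\{2,\rho\}\le R\le\kappa$. Then*
$$K_{\rm bw}(X^*)\ge c\,\kappa\min\Big\{1,\frac k\nu\Big\},\qquad \nu=(R+\log\kappa)\frac{\log\kappa}{\log R}.$$
*If $\lambda_{n-1}=\lambda_n$, the bound also holds with $\nu=\kappa^{1/3}$.*

### 3.2 Costs that improve on log-det

The dependence on the gap in Theorem 1 cannot be removed.

**Theorem 2 (Upper bound).** *For every $1\le k<n$,*
$$K_{\rm bw}(X^*)\le Ck\kappa\,\max\Big\{\Big(\frac{\lambda_{k+1}}{\lambda_k}\Big)^{1/2},\Big(\frac{\lambda_n}{\lambda_k}\Big)^{1/3}\Big\}.$$

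The construction starts from a function of the leading $k\times k$ block that is steeper than $-\log\det$ at $X^*$. This function need not be convex. While the trailing block is small, a fixed multiple of $-\log\det$ absorbs its concavity. When the trailing block is large, we replace it by a convex penalty.

**Remark 2.** The point $X^*$ lies on the boundary of $\Omega$, but the results do not depend on this. Enlarging $\Omega$ preserves the lower bounds. The bound (3) and Theorem 2 hold, with other constants, on $\{\frac12\lambda_nI\preceq X\preceq2\lambda_1I\}$.

### 3.3 Dependence on the spectrum and the dimension

Combining the two bounds gives our main result.

**Theorem 3.**

*(a) For every $X^*$,*
$$c\max\Big\{\sqrt\kappa,\ \frac{\kappa}{\rho\log^2\kappa}\Big\}\le K_{\rm bw}(X^*)\le\min\Big\{\kappa,\ \frac{Cn\kappa}{\sqrt\rho}\Big\}.$$

*(b) For every $n\ge2$,*
$$cn^{-2}\kappa^{1-1/n}\le K_n(\kappa)\le Cn\,\kappa^{1-1/(2n)}.$$
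*If $n\ge\log^2\kappa$, then $K_n(\kappa)\asymp\kappa$.*

*(c) If $\lambda_1=\dots=\lambda_k>\lambda_{k+1}=\dots=\lambda_n$ with $1\le k\le n-2$, then*
$$K_{\rm bw}(X^*)\asymp\min\{\kappa,\ k\kappa^{2/3}\}.$$

*(d) The power of $\rho$ in the upper bound of (a) is optimal. If $\kappa=R^N$ with $R\ge2$ and an integer $N\ge2$, there is an $X^*$ with $\rho=R$, $n\le C\log\kappa$ and $K_{\rm bw}(X^*)\ge c\kappa/(\sqrt\rho\log^2\kappa)$.*

**Case 1 (Exponentially decaying eigenvalues).** Such minimizers are used in the experiments of [HMJG21]. If $\lambda_i=\kappa^{(n-i)/(n-1)}$, then $\rho\le\kappa^{1/(n-1)}$. For $n\ge\log\kappa$, no cost improves on log-det by more than a factor $C\log^2\kappa$.

**Case 2 (The neighbourhood constant).** The local analysis in [HMJG21, Lemma 5 and Theorem 1] uses $L/\mu=\alpha^2\kappa^*$. Here $\kappa^*$ is the Hessian condition number at $X^*$, and $\alpha$ depends on the neighbourhood. Once that neighbourhood contains $\Omega$, every cost satisfies $\alpha^2\kappa^*_{\rm bw}\ge K_{\rm bw}(X^*)$. A small $\kappa^*_{\rm bw}$ then forces a large $\alpha$.

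**Case 3 (Alpha-Procrustes metrics).** Apart from the Log-Euclidean member, these metrics are constant multiples of the pullback of BW under $X\mapsto X^\beta$, $\beta\ne0$. Their optimal ratio is therefore $K_{\rm bw}((X^*)^\beta)$. The member $\beta=2$, recommended in [ZYS26], is uniformly equivalent to the Euclidean metric. Nevertheless, every cost has $L/\mu\ge c\kappa$ on $\Omega$ under this metric, and the worst case in high dimension is of order $\kappa^2$.

### 3.4 Convexity and smoothness on the whole manifold

Lemma 1 also restricts the costs that satisfy the standard assumptions globally.

**Proposition 2.** *Let $f\in C^2(\mathbb S^n_{++})$ be geodesic convex and $L$-smooth under BW. Then $\inf f=\lim_{\varepsilon\to0}f(\varepsilon I)$. If $f$ is also geodesic strongly convex, it has no minimizer in $\mathbb S^n_{++}$.*

## 4 Conclusion and discussion

We have shown that the linear dependence on $\kappa$, found in [HMJG21] for particular costs at the minimizer, cannot in general be avoided by any cost over the whole spectral range. In this sense, the non-negative curvature of BW is exponentially more restrictive than the non-positive curvature of AI. In high dimension, the Kullback-Leibler divergence has the best worst-case conditioning of any objective for fitting a centered Gaussian, up to a constant.

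Our bounds concern the constants $L$ and $\mu$ and are not lower bounds on iteration counts. For example, steepest descent minimizes the non-convex squared distance in one step. They show that, for the minimizers above, better guarantees on $\Omega$ must use more than $L/\mu$, such as the gradient domination inequalities of [CMRS20, ACGS21]. We have not determined the exact exponent of $K_n(\kappa)$ for fixed $n$.

# Supplementary

## A Proofs for Section 3: The AI geometry and the key observation

**Proof of Proposition 1.** The Hessian of $\frac12d_{\rm ai}^2(\cdot,X^*)$ at $X$ has eigenvalues $1$ and $\frac t2\coth\frac t2$, where $t$ ranges over the differences of the logarithms of the eigenvalues of $(X^*)^{-1}X$. On $\Omega$ we have $|t|\le2\log\kappa$. Since $x\coth x\le1+|x|$, the upper bound follows.

For the lower bound, vary the $(1,n)$ block of $X^*$ over matrices of determinant $\kappa$. Within $\Omega$, these form a totally geodesic disc of curvature $-\frac12$ and radius $s=\log\kappa/\sqrt2$. Averaging $f$ over the rotations of this disc gives a radial function $u$ with the same Hessian bounds. Then $u'(s)\ge\mu s$, and the tangential Hessian satisfies $u'(s)\coth(s/\sqrt2)/\sqrt2\le L$. Hence $L/\mu\ge s/\sqrt2$. ∎

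**Proof of Lemma 1.** We use the known cone structure of the BW manifold [Tak11]. Parameterize a non-scalar $Y$ by its eigenvalues $\sigma_1^2>\sigma_2^2$ and the angle $\theta$ of its leading eigenvector. Put
$$(\sigma_1,\sigma_2)=t\big(\cos(\tfrac\pi4-\tfrac\eta2),\ \sin(\tfrac\pi4-\tfrac\eta2)\big).$$
By (1), the metric is
$$d\sigma_1^2+d\sigma_2^2+\frac{(\sigma_1^2-\sigma_2^2)^2}{\sigma_1^2+\sigma_2^2}d\theta^2=dt^2+\frac{t^2}4\big(d\eta^2+\sin^2\!\eta\,(2\,d\theta)^2\big).$$
This is a cone over a surface of curvature $4$. The plane orthogonal to $\partial_t$ has curvature $3/t^2$, and the kernel of the curvature tensor is spanned by $\partial_t$. A parallel vector field lies in this kernel and has constant length, so it is locally a constant multiple of $\partial_t$. But the covariant derivative of $\partial_t$ along $W\perp\partial_t$ is $W/t$. Thus no open set carries a nonzero parallel field.

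A tangent vector at $I$ that is fixed by parallel transport along every loop in $\{I\preceq Y\preceq2I\}$ extends to a parallel field, and so it is zero. By finite dimensionality, there are finitely many loops, independent of $\psi$, whose transports $P_l$ satisfy
$$\|W\|\le C\max_l\|P_lW-W\|\quad\text{for all }W.$$
For $W=\operatorname{grad}\psi(I)$, the Hessian bound shows that $\|P_lW-W\|$ is at most the length of the $l$-th loop. ∎

**Proof of Lemma 2.** We use only that $0\le\operatorname{Hess}f\le1$ on $\Omega$, which is invariant under rotations. So we may take $v=(a,0)$ with $a\ge0$. Let $\psi$ be the restriction of $f$ to the $(i,j)$ block, and put $Y=\operatorname{diag}(1+a^2,1)$ and $N=\nabla\psi(Y)$.

We first bound $N$. At this point the $(j,n)$ block is the identity, so Lemma 1 applied to that block gives $|N_{22}|\le C$. Lemma 1 applied to $\psi$ gives $\|\operatorname{grad}\psi(I)\|\le C$. The diagonal geodesic from $I$ to $Y$ has length at most $a$, so $\|\operatorname{grad}\psi(Y)\|\le C+a$. By (1),
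$$4(1+a^2)(N_{11}^2+N_{12}^2)\le(C+a)^2.$$
Hence all entries of $N$ are bounded by $C$.

The curve $I+(v+tw)(v+tw)^\top$ has velocity $U=vw^\top+wv^\top$ and second derivative $2ww^\top$ at $t=0$. By (2),
$$\mathrm D^2\Phi(v)[w,w]=\operatorname{Hess}\psi(Y)[U,U]+2\operatorname{tr}\big(N(ww^\top-SYS)\big),$$
where $S_{11}=aw_1/(1+a^2)$, $S_{12}=aw_2/(2+a^2)$ and $S_{22}=0$. The first term is non-negative. In the second,
$$ww^\top-SYS=\begin{pmatrix}\dfrac{w_1^2}{1+a^2}-\dfrac{a^2w_2^2}{(2+a^2)^2}&\dfrac{2w_1w_2}{2+a^2}\\[2mm]\dfrac{2w_1w_2}{2+a^2}&\dfrac{(4+3a^2)w_2^2}{(2+a^2)^2}\end{pmatrix}.$$
Every entry is at most $C|w|^2/(1+a^2)$ in absolute value, which proves the lemma. ∎

The same computation shows that $v\mapsto I+vv^\top$ does not increase lengths:
$$\|U\|^2=\frac{a^2w_1^2}{1+a^2}+\frac{a^2w_2^2}{2+a^2}\le|w|^2.\tag{4}$$

## B Proofs for Section 3.1: Lower bound

### B.1 Preliminaries

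Assumption 1 is in force. Geodesics between diagonal matrices of $\Omega$ interpolate the square roots of the entries linearly, so they stay in $\Omega$. Strong convexity gives
$$F(y)\ge\frac\mu2\sum_{i<n}\Big(\sqrt{1+y_i^2}-\sqrt{\lambda_i}\Big)^2\ge0.\tag{5}$$

**Lemma 5.** *The following hold for points in the disc on which $\Phi$ is defined.*

*(a) If the line through $v$ and $v'$ has distance $d>0$ from the origin, then for $t\in[0,1]$,*
$$\Phi((1-t)v+tv')\le(1-t)\Phi(v)+t\Phi(v')+C|v-v'|/d.$$

*(b) If $0<r\le b$ and $\Phi\le M$ at the four points $(\pm b,\pm r)$, then $\Phi(0)\le M+C(b/r+\log\kappa)$.*

**Proof.** (a) A function on $[0,1]$ exceeds its chord by at most the integral of the negative part of its second derivative. By Lemma 2, this integral is at most
$$C|v-v'|\int_{\mathbb R}\frac{ds}{d^2+s^2}=\frac{C\pi|v-v'|}{d}.$$

(b) Applying (a) to the two horizontal sides gives $\Phi\le M+Cb/r$ at the vertices $(\pm r,\pm r)$ of a square. The midpoints of the sides of a square centered at $0$ form another such square, smaller by a factor $\sqrt2$. By (a), passing to it increases the bound by at most $C$. After $\lceil\log_2\kappa\rceil$ steps we reach a point $v$ with $0<|v|\le1$ and $\Phi(v)\le M+C(b/r+\log\kappa)$.

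Finally, $\sigma\mapsto I+(\sigma^2-1)vv^\top/|v|^2$ is a unit-speed geodesic from $I$. Convexity along it and Lemma 1 give $\Phi(0)\le\Phi(v)+C$. ∎

### B.2 Proofs

**Proof of Lemma 3.** Replace the $i$-th diagonal entry by $\sigma^2$. The value of $f$ is a convex function of $\sigma\in[1,\sqrt\kappa]$. By Lemma 1 applied to the $(i,n)$ block, its derivative at $\sigma=1$ is at least $-C$. Since $\sqrt{1+y_i^2}-1\le y_i$, the first claim follows.

For the second, put $a=y_i$ and $s=y_j$. Then
$$\Phi(\pm a,0)=F(y^j),\qquad\Phi(0,\pm s)=F(y^i),\qquad\Phi(0)=F(y^{ij}).$$
For each of the four segments from $(\pm a,0)$ to $(0,\pm s)$, the ratio in Lemma 5(a) is $(a^2+s^2)/(as)\le2a/s$. Hence
$$\Phi\big(\pm(1-\tau)a,\pm\tau s\big)\le(1-\tau)F(y^j)+\tau F(y^i)+Ca/s.$$
Since $\tau s\le(1-\tau)a$, Lemma 5(b) completes the proof. ∎

**Proof of Lemma 4.** Let $A_j$ be the value of $F$ after resetting $a_j,\dots,a_m$ in $y^*$, so that $A_{m+1}=0$. For $i<j\le m+1$, let $D_{i,j}$ be the value after resetting $a_i$ as well. Then $A_i=D_{i,i+1}$. Lemma 3 gives $D_{i,m+1}\le Ca_i$ and, for $i<j\le m$,
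$$D_{i,j}\le(1-\tau)A_j+\tau D_{i,j+1}+C\Big(\frac{a_i}{\tau a_j}+\log\kappa\Big).$$
Iterating in $j$ yields
$$A_i\le\sum_{j=i+1}^m(1-\tau)\tau^{j-i-1}A_j+C(\Gamma+\log\kappa).$$
The weights sum to at most $1$, and $A_j\ge0$ by (5). Hence $A_i\le\max_{j>i}A_j+C(\Gamma+\log\kappa)$. Downward induction on $i$ gives the stated bound for $A_1=F(y)$. ∎

**Proof of Theorem 1.** Let $f$ satisfy Assumption 1. Average $f$ over the orthogonal congruences of the first $k$ coordinates. These are isometries that preserve $\Omega$ and $X^*$, so Assumption 1 still holds. Put $a=\sqrt{\kappa-1}$. We first find a vector $y$ with
$$y_1=0,\qquad y_2=\dots=y_k=a,\qquad F(y)\le C\nu.\tag{6}$$

*General spectrum.* Set $\ell_1=\kappa$. While $\ell_j>R^2$, let $\ell_{j+1}$ be the smallest eigenvalue of $X^*$ that is at least $\ell_j/R$.

This sequence decreases strictly. Indeed, if $i$ is the last index with $\lambda_i=\ell_j$, then $\sqrt{\lambda_i}>R\ge\rho$, and Definition 2 forces $\lambda_i/\lambda_{i+1}\le R$. The sequence therefore stops at some $\ell_m\le R^2$, and all its terms are at least $R$. By minimality, $\ell_{j+2}<\ell_j/R$. Hence $m\le2\log\kappa/\log R$.

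Apply Lemma 4 to $a_j=\sqrt{\ell_j-1}$, taking $a_1$ in position $1$. The other positions are larger than $k$. With $q=\sqrt{2R}$, we have $a_j/a_{j+1}\le q$ and $a_m\le R$. For $\tau=1/(2q)$,
$$\Gamma\le R+\tau^{-2}\sum_{d\ge1}(\tau q)^d=9R.$$
This proves (6).

*The case $\lambda_{n-1}=\lambda_n$.* Form $\Phi$ from $y^*$ and the block $(1,n-1)$. Both points $(\pm a,0)$ represent $X^*$. Put $r=a^{1/3}$. Since $a^2\ge8$, we have $r\le a-r$.

The four points $(\pm(a-r),\pm r)$ lie in the disc. By (4), the matrices they represent are joined to $X^*$ by curves in $\Omega$ of length at most $\sqrt2r$. Since $\operatorname{grad}f(X^*)=0$ and $L=1$, we get $\Phi\le r^2$ at these points. Lemma 5(b) gives
$$\Phi(0)\le r^2+C(a/r+\log\kappa)\le C\kappa^{1/3},$$
which is (6) with $\nu=\kappa^{1/3}$.

*Using the multiplicity.* Starting from (6), treat $i=2,\dots,k$ in turn. Because $f$ was averaged, the function $\Phi$ of the block $(i,1)$ is radial. Its value on the circle $|v|=a$ is the current $F(y)$. The midpoint of $(a,0)$ and $(0,a)$ has norm $a/\sqrt2$. By Lemma 5(a), replacing $y_i=a$ by $a/\sqrt2$ therefore increases $F$ by at most $C$.

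In the end, $y_1,\dots,y_k\le a/\sqrt2$ and $F(y)\le C(\nu+k)$. By (5),
$$F(y)\ge\frac{\mu k}2\Big(\sqrt\kappa-\sqrt{(\kappa+1)/2}\Big)^2\ge c\mu k\kappa.$$
Hence $1/\mu\ge ck\kappa/(\nu+k)$, which proves the theorem. ∎

## C Proof for Section 3.2: Upper bound

**Proof of Theorem 2.** Put
$$r=\max\{2\lambda_{k+1}^{1/2},\ \lambda_k^{1/6}\},\qquad\Lambda=\lambda_k^{1/2}/r.$$
It suffices to prove $K_{\rm bw}(X^*)\le Ck\kappa/\Lambda$. By (3), we may assume $\Lambda\ge k$. Then
$$r\ge2,\qquad k\le\Lambda\le r^2\le\lambda_k.$$
We partition matrices into blocks of sizes $k$ and $n-k$.

*Step 1: a convex function on $k\times k$ matrices.* Let $\sigma_1,\dots,\sigma_k$ be the square roots of the eigenvalues of $Y\in\mathbb S^k_{++}$. Put $Y^*=X^*_{11}+r^2I$, with corresponding values $\sigma_i^*=\sqrt{\lambda_i+r^2}$. Define
$$z=\sigma_k^*\prod_{i=1}^k(\sigma_i/\sigma_i^*)^{1/k},\qquad Z=ke^{-z/r}+\sum_{i=1}^ke^{-\sigma_i/r},\qquad\varphi(Y)=g(\sigma)=\log Z.$$
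The function $\varphi$ is smooth, because it is built from $\det Y$ and $\operatorname{tr}\exp(-Y^{1/2}/r)$. We claim that for $Y\succeq r^2I$,
$$0\le\operatorname{Hess}\varphi\le1,\qquad\|\nabla\varphi(Y)Y^{1/2}\|_{\rm op}\le\frac1r,\qquad\varphi(Y)\le\varphi(Y^*)+3\Lambda,\tag{7}$$
and that
$$\frac{\Lambda}{8k\kappa}I\preceq-\nabla\varphi(Y^*)\preceq I.\tag{8}$$

Introduce the weights $\pi_0=ke^{-z/r}/Z$ and $\pi_i=e^{-\sigma_i/r}/Z$, and the ratios $x_i=z/\sigma_i$. If $x_i\ge1$, then $\sigma_i\ge r$ gives $\pi_0/k\le e^{-(z-\sigma_i)/r}\le e^{1-x_i}$. Whether or not $x_i\ge1$, it follows that
$$\pi_0x_i/k\le1,\qquad\pi_0x_i^2/k\le2.$$
Hence $-\partial_ig=(\pi_i+\pi_0x_i/k)/r\in[0,2/r]$. The eigenvalues of $\nabla\varphi(Y)$, which commutes with $Y$, are $\partial_ig/(2\sigma_i)$. This proves the gradient bound in (7) and the upper bound in (8).

At $Y^*$ we have $z=\sigma_k^*\le\sigma_i^*$, so $\pi_0\ge\frac12$. Also $\Lambda\le\sigma_k^*/r\le\sqrt2\Lambda$ and $(\sigma_i^*)^2\le2\kappa$. Therefore
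$$-\frac{\partial_ig}{2\sigma_i^*}\ge\frac{\sigma_k^*}{4kr(\sigma_i^*)^2}\ge\frac\Lambda{8k\kappa},$$
which completes (8). The last bound in (7) follows from $\varphi\le\log(2k)$ and $\varphi(Y^*)\ge\log k-\sqrt2\Lambda$.

It remains to bound the Hessian. By invariance and continuity, take $Y$ diagonal with $\sigma_1>\dots>\sigma_k\ge r$. Along $(I+tT)Y(I+tT)$, second-order perturbation of simple eigenvalues gives
$$\sigma_i'=T_{ii}\sigma_i,\qquad\sigma_i''=\sigma_i\sum_{j\ne i}T_{ij}^2\frac{\sigma_i^2+3\sigma_j^2}{\sigma_i^2-\sigma_j^2}.$$
With $b_i=-\sigma_i\partial_ig=(\sigma_i\pi_i+\pi_0z/k)/r$, the second derivative of $\varphi$ is therefore
$$\mathrm D^2g[\sigma',\sigma']+\sum_{i<j}T_{ij}^2\Big(b_i+b_j+2(b_j-b_i)\frac{\sigma_i^2+\sigma_j^2}{\sigma_i^2-\sigma_j^2}\Big).\tag{9}$$
The squared speed of this geodesic is $|\sigma'|^2+\sum_{i<j}T_{ij}^2(\sigma_i^2+\sigma_j^2)$.

The function $z$ is concave, so $g$ is a log-sum-exp of convex functions and is convex. Moreover,
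$$(\mathrm Dz[\xi])^2\le\frac1k\sum_ix_i^2\xi_i^2,\qquad-\mathrm D^2z[\xi,\xi]\le\frac1k\sum_i\frac{x_i\xi_i^2}{\sigma_i}.$$
Consequently,
$$0\le\mathrm D^2g[\xi,\xi]\le\frac1{r^2}\sum_i\pi_i\xi_i^2+\frac{\pi_0}{r^2}(\mathrm Dz[\xi])^2-\frac{\pi_0}r\mathrm D^2z[\xi,\xi]\le\frac4{r^2}|\xi|^2.$$
Next, $0\le b_i\le2\sigma_i/r\le2\sigma_i^2/r^2$, and for $i<j$,
$$0\le b_j-b_i=\frac1{rZ}\int_{\sigma_j}^{\sigma_i}\Big(\frac sr-1\Big)e^{-s/r}ds\le\frac{\sigma_i^2-\sigma_j^2}{2r^2}.$$
Each bracket in (9) thus lies in $[0,3(\sigma_i^2+\sigma_j^2)/r^2]$. Since $r\ge2$, this proves (7).

*Step 2: passing to $n\times n$ matrices.* Let $u(X)=\varphi(X_{11}+r^2I)-\varphi(Y^*)$, so that $u\le3\Lambda$. We claim that whenever $X_{22}\preceq r^2I$ and $U=SX+XS$,
$$-10\|S\|_{\rm F}^2\le\operatorname{Hess}u[U,U]\le\|U\|^2+10\|S\|_{\rm F}^2,\qquad(\mathrm Du[U])^2\le\Lambda\|U\|^2.\tag{10}$$

Write $X=GG^\top$ with $G$ square, and let $G_1,G_2$ be its two blocks of rows. Then $\|G_2\|_{\rm op}\le r$. Along the geodesic, $X_{11}+r^2I$ equals $Y(t)=(H+t\dot H)(H+t\dot H)^\top$, where
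$$H=[G_1,\ rI],\qquad\dot H=[S_{11}G_1+S_{12}G_2,\ 0]=S_{11}H+E,\qquad E=[S_{12}G_2,\ -rS_{11}].$$
Here $\|\dot H\|_{\rm F}\le\|U\|$ and $\|E\|_{\rm F}\le r\|S\|_{\rm F}$.

Project $\dot H$ orthogonally onto the subspace $\{TH:T=T^\top\}$. This gives $\dot H=TH+V$ with $HV^\top$ skew-symmetric. The decomposition $E=(T-S_{11})H+V$ is also orthogonal. Since $Y=HH^\top\succeq r^2I$, we obtain
$$\|V\|_{\rm F}\le r\|S\|_{\rm F},\qquad\|T\|_{\rm F}\le2\|S\|_{\rm F},\qquad\operatorname{tr}(TYT)\le\|U\|^2.$$

Now $Y'(0)=TY+YT$ and $Y''(0)=2\dot H\dot H^\top$. With $N=\nabla\varphi(Y)$, formula (2) gives
$$\operatorname{Hess}u[U,U]=\operatorname{Hess}\varphi[Y'(0),Y'(0)]+4\operatorname{tr}(NTHV^\top)+2\operatorname{tr}(NVV^\top).$$
By (7), the first term lies in $[0,\|U\|^2]$. Also by (7), $\|NH\|_{\rm op}\le1/r$ and $\|N\|_{\rm op}\le1/r^2$. Skew-symmetry of $HV^\top$ gives
$$|\operatorname{tr}(NTHV^\top)|=|\operatorname{tr}(H^\top NTV)|\le\tfrac1r\|T\|_{\rm F}\|V\|_{\rm F}\le2\|S\|_{\rm F}^2,$$
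and $|\operatorname{tr}(NVV^\top)|\le\|S\|_{\rm F}^2$. Finally,
$$|\mathrm Du[U]|=2|\operatorname{tr}(NH\dot H^\top)|\le\frac{2\sqrt k}r\|U\|\le\sqrt\Lambda\,\|U\|.$$
This proves (10).

*Step 3: a penalty on the trailing block.* On $\mathbb R^{(n-k)\times n}$, take $54$ times the squared Frobenius distance to the convex set $\{\|\cdot\|_{\rm op}\le2r/3\}$. Convolve it with a smooth radial probability density supported in the Frobenius ball of radius $r/6$, and call the result $P$.

The function $P$ is smooth, non-negative and convex, and its Euclidean Hessian is at most $108$. Hence $\|\nabla P\|_{\rm F}^2\le216P$. It vanishes where $\|\cdot\|_{\rm op}\le r/2$. By Jensen's inequality, it is at least $6r^2$ where $\|\cdot\|_{\rm op}\ge r$.

Since $P$ is invariant under right multiplication by orthogonal matrices, $p(X)=P(G_2)$ is well defined and smooth. Along a geodesic we may take the factor $G+tSG$, which is affine in $t$. Thus
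$$0\le\operatorname{Hess}p\le108,\qquad(\mathrm Dp[U])^2\le216\,p\,\|U\|^2,\qquad p(X^*)=0.\tag{11}$$
Furthermore, $p(X)<6r^2$ implies $X_{22}\preceq r^2I$.

*Step 4: combining the pieces.* Fix a smooth convex function $\omega$ with $\omega(t)=\max\{t,0\}$ for $|t|\ge1$. Define a smoothed maximum of $u$ and $p-2\Lambda$ by
$$h=p-2\Lambda+\Lambda\,\omega(\zeta),\qquad\zeta=2+\frac{u-p}\Lambda.$$
At $X^*$ we have $\zeta=2$, so $h=u$ near $X^*$. In general,
$$\operatorname{Hess}h[U,U]=\omega'\operatorname{Hess}u[U,U]+(1-\omega')\operatorname{Hess}p[U,U]+\frac{\omega''}\Lambda\big(\mathrm Du[U]-\mathrm Dp[U]\big)^2.$$
Where $\zeta\le-1$, this equals $\operatorname{Hess}p[U,U]$. Where $\zeta>-1$, we have $p<u+3\Lambda\le6\Lambda\le6r^2$. Then (10) applies, and by (10) and (11) the last term lies in $[0,C\|U\|^2]$.

For $X\succeq\frac12I$ we have $\|S\|_{\rm F}^2\le2\|U\|^2$. On this set we conclude that
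$$-10\|S\|_{\rm F}^2\le\operatorname{Hess}h[U,U]\le C\|U\|^2.$$

The desired cost is
$$f(X)=h(X)-5\log\det X+\operatorname{tr}(AX),\qquad A=5(X^*)^{-1}-\operatorname{diag}\big(\nabla\varphi(Y^*),0\big).$$
By construction, $\nabla f(X^*)=0$. The trailing block of $A$ is at least $5/\lambda_{k+1}\ge20/r^2=20\Lambda^2/\lambda_k\ge\Lambda/\kappa$. Together with (8), this gives $\frac\Lambda{8k\kappa}I\preceq A\preceq6I$. The log-det term contributes $10\|S\|_{\rm F}^2$ to the Hessian. Hence, for all $X\succeq\frac12I$,
$$\frac\Lambda{4k\kappa}\|U\|^2\le\operatorname{Hess}f[U,U]\le C\|U\|^2.$$
Thus $K_{\rm bw}(X^*)\le Ck\kappa/\Lambda$. ∎

## D Proofs for Sections 3.3 and 3.4: Consequences

**Proof of Theorem 3.** (a) For the lower bounds, use Theorem 1 with $R=\sqrt\kappa$ and with $R=\max\{2,\rho\}$. For the upper bounds, use (3), and apply Theorem 2 at an index $k$ attaining the maximum in Definition 2. At that index, $\lambda_k/\lambda_{k+1}\ge\rho$ and $\lambda_k\ge\rho^2$.

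(b) Definition 2 gives $\lambda_i\le\max\{\rho\lambda_{i+1},\rho^2\}$. By downward induction, $\lambda_i\le\rho^{n+1-i}$ for $i<n$. Hence $\rho\ge\kappa^{1/n}$, and the upper bound follows from (a).

For the lower bound, take $\lambda_i=\kappa^{(n+1-i)/n}$ for $i<n$, so that $\rho=\kappa^{1/n}$. Put $R=\max\{2,\kappa^{1/n}\}$. Then $\log\kappa\le n\log R$, and Theorem 1 applies with
$$\nu\le n(R+n\log R)\le Cn^2\kappa^{1/n}.$$

Now let $n\ge\log^2\kappa$. Since $K_n\ge1$, we may assume that $\kappa$ is large. Put $N=\lceil\log_2\kappa\rceil$. Take the eigenvalue $\kappa$ with multiplicity $k=n-N\ge\frac12\log^2\kappa$, followed by $\kappa^{1-j/N}$ for $j=1,\dots,N$. Then $\rho\le2$. Theorem 1 with $R=2$ has $\nu\le C\log^2\kappa$, and so $K_{\rm bw}\ge c\kappa$. The reverse bound is (3).

(c) The lower bound is Theorem 1 with $\nu=\kappa^{1/3}$. The upper bound is (3) together with Theorem 2 at the index $k$.

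(d) Take each of $R^N,\dots,R$ with multiplicity $M=\lceil\log_2(2R)\rceil$, followed by a single eigenvalue $1$. Then $\rho=R$ and $n=NM+1\le C\log\kappa$.

Apply Lemma 4 to all $m=n-1$ coordinates, with $\tau=\frac12$. For $q=\sqrt{2R}$ we have $q^{1/M}\le\sqrt2$, and hence
$$a_i/a_j\le q^{1+(j-i)/M}\le q\,2^{(j-i)/2},\qquad a_i\le q\,2^{(m-i)/2}.$$
Therefore $\Gamma\le C\sqrt R$ and $F(0)\le C\sqrt R\log^2\kappa$. Since $F(0)\ge c\mu\kappa$ by (5), the claim follows. ∎

**Proof of Proposition 2.** Scaling by $\varepsilon$ multiplies the BW metric by $\varepsilon$. So, in any orthonormal basis, Lemma 1 applies to
$$\psi(Y)=\frac{f(\varepsilon\operatorname{diag}(Y,I))}{L\varepsilon}.$$
This gives $\|\nabla f(\varepsilon I)\|_{\rm op}\le CL$. By (1), $\|\operatorname{grad}f(\varepsilon I)\|\le CL\sqrt{n\varepsilon}$. For every $X$, convexity gives
$$f(X)\ge f(\varepsilon I)-CL\sqrt{n\varepsilon}\;d_{\rm bw}(X,\varepsilon I).$$
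As $\varepsilon\to0$, the distance tends to $\sqrt{\operatorname{tr}X}$. Hence $\limsup_{\varepsilon\to0}f(\varepsilon I)\le\inf f$, which proves the first claim.

If $f$ were $\mu$-strongly convex with a minimizer $X_0\in\mathbb S^n_{++}$, we would have $\lim_{\varepsilon\to0}f(\varepsilon I)\ge f(X_0)+\frac\mu2\operatorname{tr}X_0>\inf f$. This contradicts the first claim. ∎
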